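# Perfect Local Ordinal Embedding of Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local ordinal embedding draws an undirected graph by asking that each vertex be closer to its neighbors than to its non-neighbors. We determine how many dimensions it takes to meet all of these constraints when the graph is planar or, more generally, excludes a fixed minor. For every such graph of maximum degree $\Delta\ge2$ the answer is $\Theta(\log\Delta)$, with constants that depend only on the excluded minor and not on the number of vertices. We also show that too few dimensions make the method fail by a wide margin: for fixed $p$ and $b>2^p$, every drawing of a complete $b$-ary tree in $\mathbb R^p$ violates a number of constraints that grows polynomially with the size of the tree.

## 1. Introduction

This paper is about the limits of local ordinal embedding (LOE) as a method for drawing graphs. Let $G=(V,E)$ be a finite, simple, undirected graph with $n$ vertices. We look for points $x_v\in\mathbb R^p$ such that, for distinct vertices $u,v,w$,

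$$uv\in E\ \text{ and }\ vw\notin E\quad\Longrightarrow\quad\|x_v-x_u\|<\|x_v-x_w\|.\qquad(\star)$$

We call such a drawing *perfect*, and write $\dim(G)$ for the smallest $p\ge1$ in which one exists. A perfect drawing loses no information: given the degrees, the graph can be read off by nearest neighbor queries.

Terada & von Luxburg (2014) proposed to draw graphs by minimizing a penalty for violations of $(\star)$. Their theory concerns kNN graphs of random samples, for which a perfect drawing exists by assumption. For other graphs their evidence is experimental, and includes a perfect drawing of the Desargues graph in $\mathbb R^3$. We ask how far this example extends.

**The optimal dimension.** Our main result is that every $K_t$-minor-free graph of maximum degree $\Delta\ge2$ satisfies

$$C_t^{-1}\log\Delta\ \le\ \dim(G)\ \le\ C_t\log\Delta .$$

Both bounds hold for each individual graph. In particular, there is an absolute constant $p_0$ such that every cubic planar graph, of any size, is exactly the 3-nearest-neighbor graph of a point set in $\mathbb R^{p_0}$. This depends on the constraints being local. If every edge has to be shorter than every non-edge, then complete binary trees already need $\Omega(\log n/\log\log n)$ dimensions.

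**Failure in lower dimensions.** On complete $b$-ary trees, the LOE objective is at least $n^{1-p/\log_2b-o(1)}$ for fixed $b$ and $p<\log_2b$. Its minimum therefore falls from a power of $n$ to zero when the dimension grows by a constant factor.

**Packings in three dimensions.** The main step of the construction represents the vertices of a $K_t$-minor-free graph by non-overlapping balls in $\mathbb R^3$, such that the centers of adjacent balls are at most $\Delta^{C_t}$ times the smaller radius apart. We obtain the polynomial dependence on $\Delta$ by folding hyperbolic space.

## 2. Related work

**Ordinal embedding.** Kleindessner & von Luxburg (2014), Hashimoto et al. (2015) and Arias-Castro (2017) study when ordinal data determine an underlying point set. We are concerned with whether any point set exists. Shaw & Jebara (2009) search for one by semidefinite programming, and Schibler et al. (2025) give algorithms for realizing kNN graphs in a prescribed dimension. Avdiukhin et al. (2024) preserve $k$-nearest-neighbor lists in a dimension polynomial in $k$ and $\log n$. Upper bounds on $\dim(G)$ also follow from work on sphericity, where all vertices use the same distance threshold. Frankl & Maehara (1988) obtain $O(\Delta^2\log n)$ in general and $O(\log n)$ for forests. These bounds grow with $n$. We know of no earlier bound independent of $n$ for planar graphs, even cubic ones. Some restriction on the graph is needed: kNN graphs in a fixed dimension have sublinear separators for fixed $k$ (Miller et al., 1997), so cubic expanders need unbounded dimension.

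**Geometric representations.** Circle packing (Koebe, 1936) and the ring lemma (Rodin & Sullivan, 1987) give packings of our kind for planar graphs, with a factor exponential in $\Delta$. Splitting vertices into binary trees, as in Gurel-Gurevich & Nachmias (2013), makes the factor polynomial. Minor-free graphs are touching graphs of comparable boxes in bounded dimension (Dvořák et al., 2022), but such boxes can be arbitrarily elongated. Our hyperbolic layouts are a quantitative form of the regular maps of Benjamini et al. (2012). We borrow the use of meromorphic functions of low degree from Li & Yau (1982) and Kelner (2006), a process of growing and merging discs from Sandier (1998) and Jerrard (1999), and a style of recursion from Ding & Oporowski (1995).

**Metric embeddings.** Lemma 7 is a variant of the snowflake embedding of Assouad (1983), with random frequencies as in Bartal et al. (2011). Lemma 8 combines random vectors in the spirit of Frankl & Maehara (1988) with the local lemma, which Krauthgamer & Lee (2007) used to remove $n$ from embedding dimensions. In contrast to our result, approximately preserving prescribed edge lengths can require $\Omega(\log n)$ dimensions for general graphs of maximum degree three (Jain & Tu, 2026).

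## 3. Perfect drawings: lower bounds

### 3.1. The objective function

For a scale parameter $\delta>0$, the LOE objective of a drawing $X=(x_v)$ is

$$\mathrm{Err}_{\mathrm{local}}(X\mid p,\delta)=\sum\max\big[0,\ \|x_v-x_u\|+\delta-\|x_v-x_w\|\big]^2,$$

where the sum runs over the triples in $(\star)$. Each violated constraint contributes at least $\delta^2$, and a sufficiently enlarged perfect drawing has value zero. Hence the objective has a zero in dimension $p$ if and only if $p\ge\dim(G)$.

A graph is *$a$-degenerate*, for an integer $a\ge1$, if each nonempty subgraph has a vertex of degree at most $a$. It then has a proper $(a+1)$-coloring and an orientation with out-degrees at most $a$. Every $K_t$-minor-free graph is $a$-degenerate for some $a=a(t)$ (Mader, 1967).

### 3.2. Degree and growth

The first bound is the usual kissing number argument.

**Proposition 1** (Degree bound)**.** *If $G$ is $a$-degenerate with maximum degree $\Delta$, then $\Delta\le(a+1)3^{\dim(G)}$.*

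*Proof.* Take a perfect drawing in $\mathbb R^p$. A vertex $v$ of degree $\Delta$ has at least $\Delta/(a+1)$ pairwise non-adjacent neighbors. For any two of them, $u$ and $w$, the constraints at $u$ and $w$ make $x_ux_w$ the strictly longest side of the triangle $x_ux_vx_w$. The unit vectors from $x_v$ towards these neighbors are therefore more than $1$ apart. By volume there are at most $3^p$ of them. □

The next bound shows that violations accumulate in graphs that grow quickly.

**Proposition 2** (Growth bound)**.** *Let $G$ be connected with maximum degree $\Delta\ge1$, and suppose that $N$ vertices lie within graph distance $\ell$ of some vertex $o$. Every drawing $X$ in $\mathbb R^p$ violates at least*

$$M=\frac{N}{(2\ell+1)(5\cdot2^\ell)^p}-\Delta-1$$

*constraints at a single vertex. In particular, $\mathrm{Err}_{\mathrm{local}}(X\mid p,\delta)\ge\delta^2M$.*

*Proof.* For each $v$, count the vertices in the closed ball about $x_v$ that reaches its farthest neighbor. Let $K$ be the largest count. At a vertex that attains it, at least $K-\Delta-1$ constraints fail. It remains to show $N\le K(2\ell+1)(5\cdot2^\ell)^p$, and we may assume $K<n$.

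Let $\rho_v$ be the smallest radius for which the closed ball about $x_v$ contains more than $K$ vertices. Then $|\rho_u-\rho_v|\le\|x_u-x_v\|$ for all $u,v$. For an edge $uv$ we have $\|x_u-x_v\|<\rho_v$, and so $\rho_u\le2\rho_v$. Following a shortest path, each of the $N$ vertices $v$ satisfies

$$2^{-\ell}\le\rho_v/\rho_o\le2^\ell,\qquad\|x_v-x_o\|\le2^\ell\rho_v .$$

Divide them into $2\ell+1$ classes of the form $s\le\rho_v<2s$. Such a class lies within distance $2^{\ell+1}s$ of $x_o$. By volume, a maximal subset with pairwise distances at least $s$ has at most $(2^{\ell+2}+1)^p$ members. The open balls of radius $s$ about these members cover the class, and each contains at most $K$ vertices. □

## 4. Perfect drawings: the optimal dimension

We now show that, among graphs excluding a fixed minor, the degree is the only obstruction up to a constant factor.

**Theorem 3** (Optimal dimension of LOE)**.** *For every $t$ there is a constant $C_t$ such that every $K_t$-minor-free graph $G$ of maximum degree $\Delta\ge2$ satisfies*

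$$C_t^{-1}\log\Delta\le\dim(G)\le C_t\log\Delta .$$

*The drawing for the upper bound can be chosen such that, at each vertex, every non-neighbor is at least $1+1/C_t$ times as far away as every neighbor.*

*Proof.* The graph is $a(t)$-degenerate. The lower bound follows from Proposition 1 and $\dim(G)\ge1$. For the upper bound, apply Proposition 4 below to the packing given by Proposition 5. □

Both ingredients use the following notion. For $\lambda\ge2$, a *$\lambda$-packing* of $G$ is a family of balls $B(y_v,r_v)\subset\mathbb R^3$ with positive radii and disjoint interiors such that

$$\|y_u-y_v\|\le\lambda\min(r_u,r_v)\qquad\text{for all }uv\in E .$$

Since $r_u\le\|y_u-y_v\|$, adjacent radii differ by a factor of at most $\lambda$. Non-adjacent balls are allowed to be close.

**Proposition 4** (From packings to perfect drawings)**.** *An $a$-degenerate graph with a $\lambda$-packing has a perfect drawing, with distinct points, in dimension $O_a(\log\lambda)$. At each vertex, every non-neighbor is at least $1+1/(96a)$ times as far away as every neighbor.*

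**Proposition 5** (Packing minor-free graphs)**.** *Let $\Delta\ge2$. Every $K_t$-minor-free graph of maximum degree at most $\Delta$ has a $\lambda$-packing with $\lambda=\Delta^{O_t(1)}$.*

We prove them in Sections 5 and 6. They also cover some classes that exclude no minor.

**Corollary 6** (Few crossings)**.** *If $G$ has maximum degree $\Delta\ge2$ and can be drawn in the plane with at most $c$ crossings per edge, then $\dim(G)=\Theta_c(\log\Delta)$.*

*Proof.* Such graphs are $O_c(1)$-degenerate (Pach & Tóth, 1997), so Proposition 1 gives the lower bound. Turn the crossings into vertices and take a $\lambda$-packing of the resulting planar graph from Proposition 5. Each edge of $G$ has become a path of length at most $c+1$. The balls of the original vertices thus form a $(c+1)\lambda^{c+1}$-packing of $G$, and Proposition 4 applies. □

**Choice of $p$.** The complete $b$-ary tree of depth $\ell$ has $n\ge b^\ell$ vertices. By Proposition 2, all its drawings satisfy

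$$\mathrm{Err}_{\mathrm{local}}(X\mid p,\delta)\ \ge\ \delta^2\Big(\frac{n^{1-p/\log_2b}}{5^p(2\ell+1)}-b-2\Big).$$

This grows polynomially in the plane for $b\ge5$, and in $\mathbb R^3$ for $b\ge9$. By Theorem 3, the minimum is zero at every depth once $p\ge C\log b$, for an absolute constant $C$.

**The role of locality.** Suppose that a complete binary tree of depth $\ell$ is drawn with every edge shorter than every non-edge, and that the longest edge has length $1$. The $2^\ell$ leaves are more than $1$ apart and lie within distance $\ell$ of the root. The standard volume bound gives $2^\ell\le(2\ell+1)^p$. Theorem 3 therefore fails for these global constraints.

## 5. From packings to perfect drawings

We first raise all distances to a small power, which makes adjacent radii almost equal. We then add coordinates that distinguish neighbors from nearby non-neighbors.

### 5.1. Two building blocks

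**Lemma 7** (Snowflake)**.** *There is an absolute constant $C_0\ge1$ such that for every $0<\theta\le1/3$ there is a map $\Phi:\mathbb R^3\to\mathbb R^m$, with $m\le C_0/\theta$, that satisfies*

$$C_0^{-1}\|y-y'\|^\theta\le\|\Phi(y)-\Phi(y')\|\le\|y-y'\|^\theta .$$

*Proof.* It suffices to treat $\mathbb R$, apply the map to each coordinate, and rescale. Put $B=100$ and $b=B^{1/\theta}\ge B^3$. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[0,2\pi]$, and let

$$\psi(s)=N^{-1/2}\big(e^{i\omega_ls}-1\big)_{l\le N}\in\mathbb C^N .$$

For $s\ge1$ we have $\mathbb E\|\psi(s)\|^2\ge2-1/\pi>3/2$. By Hoeffding's inequality, $\|\psi(s)\|^2<5/4$ has probability at most $e^{-N/128}$. The function $\|\psi(s)\|^2$ is $4\pi$-Lipschitz. A union bound over $O(b)$ grid points therefore gives a choice with $N=O(\log b)=O(1/\theta)$ and $\|\psi(s)\|\ge1$ on all of $[1,b]$. Also,

$$\|\psi(s)-\psi(s')\|=\|\psi(|s-s'|)\|\le\min(2,\,2\pi|s-s'|).$$

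Define, with sums over integers $j$,

$$\Phi(s)=\Big(\sum_{j\text{ even}}B^j\psi(s/b^j),\ \sum_{j\text{ odd}}B^j\psi(s/b^j)\Big).$$

Both series converge. Suppose $b^k\le|s-s'|<b^{k+1}$, so that $B^k\le|s-s'|^\theta<B^{k+1}$. In $\Phi(s)-\Phi(s')$, term $j$ has norm at most $2B^j$, and term $k$ has norm at least $B^k$. The terms $j\ge k+2$ have total norm at most

$$2\pi B^{k+1}\sum_{i\ge1}(B/b)^i\le7B^{k-1}.$$

The whole difference thus has norm at most $3B^{k+1}$. The block containing term $k$ has norm at least $B^k-7B^{k-1}-3B^{k-2}\ge B^k/2$. □

**Lemma 8** (Local code)**.** *Let $G$ be an $a$-degenerate spanning subgraph of a graph $G'$ of maximum degree at most $K$, where $K\ge2$. Put $\gamma=1/(12a)$. There are a number $0<\beta<2-\gamma$ and vectors $g_v\in\mathbb R^m$, with $m=O_a(\log K)$ and $\|g_v\|\le3/2$, such that*

$$\|g_u-g_v\|\le\beta\ \text{ on }E(G),\qquad\|g_u-g_v\|\ge\beta+\gamma\ \text{ on }E(G')\setminus E(G).$$

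*Proof.* Orient $G$ with out-degrees at most $a$. Let $N^+(v)$ be the set of out-neighbors of $v$, padded to size $a$ with dummy indices used by no other vertex. For each vertex and each dummy index $w$, draw $\xi_w$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. With $\alpha=1/(2a)$, put

$$g_v=\xi_v+\alpha\sum_{w\in N^+(v)}\xi_w .$$

Then $\|g_v\|\le3/2$, and for $u\ne v$,

$$\mathbb E\|g_u-g_v\|^2=2+\alpha-2\alpha\,\mathbb 1[uv\in E(G)]-2\alpha^2|N^+(u)\cap N^+(v)| .$$

This is at most $2-\alpha$ for edges of $G$ and at least $2$ for other pairs.

Call an edge $uv$ of $G'$ bad if $\|g_u-g_v\|^2$ deviates from its mean by more than $\alpha/4$. This quantity is a sum of $m$ independent terms in $[0,9/m]$, so an edge is bad with probability at most $2e^{-m\alpha^2/648}$. Each such event involves at most $2(a+1)$ of the vectors $\xi_w$, and each $\xi_w$ is involved in at most $K(K+1)$ events.

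The Lovász local lemma says that events of probability at most $P$, each mutually independent of all but $D$ others, can all be avoided if $eP(D+1)\le1$. Hence for some $m=O_a(\log K)$ there is an outcome with no bad edge. Take $\beta=\sqrt{2-3\alpha/4}$, and note that $\sqrt{2-\alpha/4}-\beta>\alpha/6=\gamma$. □

### 5.2. Proof of Proposition 4

Let $(y_v,r_v)$ be a $\lambda$-packing. Set

$$\gamma=\frac1{12a},\qquad A=\frac6\gamma,\qquad\varepsilon=\frac{\gamma}{4(A+4)} .$$

Define $\theta$ and $\lambda'$ by $\lambda^\theta=1+\varepsilon$ and $(\lambda')^\theta=4C_0/\varepsilon$. Then $\theta\le1/3$ and $\lambda'\ge\lambda$, and both $1/\theta$ and $\log\lambda'$ are $O_a(\log\lambda)$.

Let $G'\supseteq G$ join distinct $v,w$ whenever $\|y_v-y_w\|\le\lambda'\min(r_v,r_w)$. Every neighbor $w$ of $v$ in $G'$ has $r_w\ge r_v/\lambda'$ and $\|y_v-y_w\|\le\lambda'r_v$. By volume, $G'$ has maximum degree at most $8(\lambda')^6$. Take $\Phi$ from Lemma 7 and $\beta,(g_v)$ from Lemma 8. With $R_v=r_v^\theta$, define

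$$x_v=\big(\varepsilon\,\Phi(y_v),\ AR_v,\ R_v\,g_v\big).$$

These points are distinct and have $O_a(\log\lambda)$ coordinates.

Let $u$ be a neighbor of $v$ in $G$. Then $|R_u-R_v|\le\varepsilon R_v$ and $\|\Phi(y_u)-\Phi(y_v)\|\le2R_v$. Adding up the three blocks gives

$$\|x_u-x_v\|\le\big(2\varepsilon+A\varepsilon+\beta+\tfrac32\varepsilon\big)R_v\le(\beta+\gamma/4)R_v .$$

For a non-neighbor $w$ there are three cases.

1. If $|R_w-R_v|\ge\gamma R_v/3$, the second block of $x_w-x_v$ has norm at least $2R_v$.
2. If $|R_w-R_v|<\gamma R_v/3$ and $vw\notin E(G')$, the first block has norm at least $4\min(R_v,R_w)\ge2R_v$.
3. If $|R_w-R_v|<\gamma R_v/3$ and $vw\in E(G')$, the third block has norm at least $R_v\|g_v-g_w\|-\frac32|R_v-R_w|\ge(\beta+\gamma/2)R_v$.

In every case $\|x_w-x_v\|\ge(\beta+\gamma/2)R_v$. The ratio of this bound to the bound for neighbors is at least $1+\gamma/8=1+1/(96a)$. □

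## 6. Packing minor-free graphs

We lay out the pieces of the graph minor structure theorem in hyperbolic space, and then assemble them in $\mathbb R^3$.

Let $\mathbb H=\mathbb C\times(0,\infty)$, with hyperbolic distance $d$ given by the length element $\|dx\|/\text{height}$, and let $o=(0,1)$. We identify $\mathbb C$ with the boundary plane. Dilations about boundary points, and inversions in spheres centered at them, are isometries of $\mathbb H$.

For $L\ge1$, an *$L$-layout* of a graph is a map $\varphi:V\to\mathbb H$ such that adjacent vertices are mapped at most $L$ apart, and at most $e^L$ vertices are mapped into any closed ball of radius $1$. Two facts are immediate.

- **Unions.** A disjoint union of graphs with $L$-layouts has an $L$-layout, obtained by moving the layouts far apart.
- **Transfer.** Suppose that a map $V(G)\to V(G')$ is at most $M$-to-one and sends adjacent vertices to vertices at graph distance at most $\ell$, where $\ell\ge1$. Then an $L$-layout of $G'$ yields an $(\ell L+\log M)$-layout of $G$.

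### 6.1. Folding hyperbolic space

One reflection can fold two points together. Repeating this for $s$ points may create exponentially many layers. The next lemma needs only polynomially many.

**Lemma 9** (Folding)**.** *For any $x_1,\dots,x_s\in\mathbb H$ there is a $1$-Lipschitz map $F:\mathbb H\to\mathbb H$ with $d(F(x_j),o)\le2\log s+2$ for all $j$. Moreover, there is a list of at most $4s^2+1$ isometries such that $F$ agrees at each point with one of them.*

*Proof.* Write $x_j=(z_j,\rho_j)$. We run a process of closed discs in $\mathbb C$. Each disc owns some indices $j$ and contains the corresponding points $z_j$. At time $\tau$, a disc that owns $m$ indices has radius $m\tau$.

Start at $\tau_0=\min_j\rho_j$ with one disc centered at each $z_j$. Whenever two discs meet, replace them by one disc that contains both, owns the indices of both, and has the sum of their radii. Repeat until the discs are disjoint. Between merges, the discs grow about fixed centers.

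Let $\tau_0<\dots<\tau_k$ list the merge times and the heights $\rho_j$. Then $k\le2s$, and a single disc remains at time $\tau_k$. The discs at time $\tau_i$ will always mean those after the merges. The *dome* over a disc with center $c$ and radius $R$ is $\{x\in\mathbb H:\|x-c\|<R\}$.

We construct $1$-Lipschitz maps $F_i$ that are the identity outside the domes at time $\tau_i$. Let $F_0$ be the identity. Given $F_i$, put $\mu=\tau_{i+1}/\tau_i$. For each disc at time $\tau_i$, with center $c$ and radius $R$, set

$$F_{i+1}(x)=\begin{cases}c+\mu\,(F_i(x)-c)&\text{if }\|x-c\|\le R,\\[2pt] c+\mu R^2\,\dfrac{x-c}{\|x-c\|^2}&\text{if }R\le\|x-c\|\le\sqrt\mu\,R.\end{cases}$$

Elsewhere set $F_{i+1}(x)=x$. The discs of radius $\sqrt\mu R$ are disjoint, because no merge occurs strictly between $\tau_i$ and $\tau_{i+1}$. They are contained in the discs at time $\tau_{i+1}$. The formulas agree on the separating hemispheres, and each is $1$-Lipschitz. These hemispheres cut any geodesic into finitely many segments, so $F_{i+1}$ is $1$-Lipschitz.

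On the dome of a disc that owns $m$ indices, $F_i$ uses at most $2mi$ isometries besides the identity. Indeed, a growth step adds at most two, and a merge adds the two counts. Thus $F_k$ uses at most $4s^2+1$ isometries in all.

Now fix $j$ and let $\tau_i=\rho_j$. Suppose that the owner of $j$ at this time has center $c$ and owns $m$ indices. The top of its dome, $x_j'=(c,m\rho_j)$, is fixed by $F_i$. Moving first vertically and then horizontally shows $d(x_j,x_j')\le\log s+1$.

In each later step, $x_j'$ lies in the closed dome of its owner, so its image is dilated together with that disc. Hence $F_k(x_j')$ has height $m\tau_k$ and lies above the final disc. As before, it is within $\log s+1$ of the top of the final dome. Compose $F_k$ with an isometry that sends this top to $o$. □

The preimage of a unit ball under $F$ is covered by $4s^2+1$ unit balls. For $s\ge2$, this gives two more operations on layouts.

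- **Pinning.** Given an $L$-layout and at most $s$ vertices, there is an $(L+O(\log s))$-layout that maps these vertices within $O(\log s)$ of $o$.
- **Insertion.** Suppose that $A\subseteq V$ and its neighbors number at most $s$, and that $G-A$ has an $L$-layout. Then $G$ has an $(L+O(\log s))$-layout: pin the neighbors and map $A$ to $o$.

### 6.2. Graphs on surfaces

We use a theorem of Cartwright (1935); see Hayman (1994, Chapter 2). If $f(z)=\sum a_jz^j$ is holomorphic in the unit disc and takes no value more than $q$ times, then

$$|f(z)|\le C(q)\,\max_{0\le j\le q}|a_j|\,(1-|z|)^{-2q}.\qquad(1)$$

**Lemma 10** (Surfaces)**.** *Let $D\ge2$. A graph of maximum degree at most $D$ that embeds in a closed surface of Euler genus at most $h$ has an $O_h(\log D)$-layout.*

*Proof.* *Step 1: reduction to triangulations.* We may assume that the graph is connected and has at least three vertices. Replace each vertex of degree above three by a tree of diameter $O(\log D)$, drawn in a small disc, so that all degrees are at most three. Take a ribbon neighborhood of the graph and cap its boundary components with discs. This makes all faces discs and does not increase the Euler genus.

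In each face, with boundary walk $w_1,\dots,w_m$, insert a cycle $c_1,\dots,c_m$. Join $c_i$ to $w_i$ and $w_{i+1}$, and triangulate the inside of the cycle by a zigzag. The result is a simplicial triangulation of maximum degree at most $9$. By transfer, it suffices to give it an $O_h(1)$-layout.

*Step 2: a meromorphic function.* If the surface is non-orientable, pass to its orientable double cover, with deck involution $\iota$. In either case we have an oriented triangulated surface $\Sigma$ of genus at most $h$. Making all triangles equilateral turns $\Sigma$ into a Riemann surface. By the Riemann–Roch theorem, it carries a nonconstant meromorphic function $f_0$ of degree at most $h+1$.

In the orientable case put $f=f_0$. Otherwise $f_0^*=\overline{f_0\circ\iota}$ is meromorphic, and we let $f$ be a nonconstant one of $f_0+f_0^*$ and $i(f_0-f_0^*)$. Then $f\circ\iota=\bar f$. In both cases $f$ has degree at most $q=2h+2$.

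Let $W_v$ be the open star of a vertex $v$. Each point of $\Sigma$ lies in at most three open stars. Let $\Omega_v$ be the union of the $W_u$ over $u$ within graph distance $2$ of $v$. Let $K_v\subset\Omega_v$ be the union of their closures over $u$ within distance $1$. Call $v$ *regular* if $f$ has no pole in $\Omega_v$. Only $O_h(1)$ vertices are irregular. For regular $v$, define $\rho_v>0$ by

$$\rho_v^2=\int_{W_v}|f'|^2 ,$$

which is the area of $f(W_v)$ counted with multiplicity.

*Step 3: distortion.* We claim that

$$|f-f(v)|\le C_h\,\rho_v\quad\text{on }K_v.\qquad(2)$$

Because the degrees are bounded, $(\Omega_v,K_v,W_v,v)$ has one of finitely many conformal types. Fix a type. Consider all holomorphic functions $g$ on $\Omega_v$ that take no value more than $q$ times and satisfy $g(v)=0$ and $\int_{W_v}|g'|^2=1$. Call a point good if this family is uniformly bounded near it.

The point $v$ is good, by the mean value inequality for $|g'|^2$. If a coordinate disc contains a good point, center the coordinate there by a disc automorphism. Cauchy's estimates bound the Taylor coefficients up to order $q$, and (1) shows that the entire disc is good. Since $\Omega_v$ is connected, all its points are good. The family is therefore bounded on the compact set $K_v$. Taking $g=(f-f(v))/\rho_v$ proves (2).

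*Step 4: the layout.* For regular $v$ put $\varphi(v)=(f(v),\rho_v)$. If $u$ and $v$ are adjacent and regular, (2) gives

$$|f(u)-f(v)|\le C_h\rho_v,\qquad\rho_u^2\le q\pi C_h^2\rho_v^2,$$

and the same with $u$ and $v$ exchanged. Hence $d(\varphi(u),\varphi(v))=O_h(1)$.

If $\varphi(v)$ lies in the unit ball about $(z,\rho)$, then $\rho/e\le\rho_v\le e\rho$ and $|f(v)-z|\le e\rho$. By (2), $f(W_v)$ lies in the disc about $z$ of radius $C_h'\rho$, where $C_h'=e(C_h+1)$. The sum of $\rho_v^2$ over all such $v$ is thus at most $3q\pi(C_h'\rho)^2$. So there are $O_h(1)$ of them.

In the non-orientable case, $v$ and $\iota v$ are regular together and $\rho_{\iota v}=\rho_v$. Replacing $f(v)$ by $\operatorname{Re}f(v)+i|\operatorname{Im}f(v)|$ gives them the same position. This does not increase distances and at most doubles the counts, so it yields a layout of the regular vertices of the original triangulation. In both cases, insertion adds the irregular vertices. □

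### 6.3. Vortices and apices

A graph $H$ is *$h$-almost embeddable* if deleting at most $h$ vertices, the *apices*, leaves a union $H_0\cup H_1\cup\dots\cup H_k$ with $k\le h$ and the following properties.

- $H_0$ is embedded in a closed surface of Euler genus at most $h$.
- The *vortices* $H_1,\dots,H_k$ are vertex-disjoint. Each has a closed disc in the surface. The interiors of these discs avoid $H_0$ and each other.
- The vertices $u_1,\dots,u_m$ shared by a vortex and $H_0$ lie on the boundary of its disc in this order. The vortex has a path decomposition $Y_1,\dots,Y_m$ with $u_j\in Y_j$ and $|Y_j|\le h+1$.

This property is preserved by deleting edges.

**Lemma 11** (Almost embeddable graphs)**.** *Let $D\ge2$. An $h$-almost embeddable graph of maximum degree at most $D$ has an $O_h(\log D)$-layout.*

*Proof.* Insertion takes care of the apices, so assume there are none. We replace each vortex by a tree.

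For a vertex $v$ of the vortex, choose a position $\pi(v)$ with $v\in Y_{\pi(v)}$, taking $\pi(u_j)=j$. The map $\pi$ is at most $(h+1)$-to-one. For each edge $vw$ of the vortex, call $\{\pi(v),\pi(w)\}$ a *chord*. If $\pi(v)\le j<\pi(w)$, then $Y_j$ contains $v$ or $w$. So at most $c=(h+1)D$ chords pass between positions $j$ and $j+1$, and at most $2c$ chords leave any interval.

Build an ordered tree with root $\{1,\dots,m\}$ as follows. At an interval $J$, mark its first position and every position joined by a chord to the outside of $J$. The children of $J$ are the marked positions, which become leaves, and the maximal intervals of unmarked positions, on which we recurse. The tree has maximum degree at most $4c+3$, and its leaves are $1,\dots,m$ in order.

Consider a chord with distinct ends, and let $J$ be their lowest common ancestor. Each end is either a child of $J$, or lies in a child interval that misses the other end. In the second case it is marked in that interval. The two ends are therefore at distance at most $4$ in the tree.

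Draw each tree without crossings in the disc of its vortex, with leaf $j$ at $u_j$. Together with $H_0$, this gives an embedded graph of maximum degree $O_h(D)$. Apply Lemma 10 to it. Then transfer the layout along the map that fixes $V(H_0)$ and sends each vortex vertex $v$ to $u_{\pi(v)}$. □

### 6.4. Assembling the pieces

In a tree decomposition $(T,(B_\nu))$, the *adhesion set* of an edge $\nu\nu'$ of $T$ is $B_\nu\cap B_{\nu'}$. The *torso* at $\nu$ is $G[B_\nu]$ with each adhesion set at $\nu$ made into a clique. We use the structure theorem of Robertson & Seymour (2003), in the form given by Diestel (2017, Chapter 12):

*For every $t$ there is an $h\ge1$ such that every $K_t$-minor-free graph has a tree decomposition whose torsos are $h$-almost embeddable.*

Cliques in $h$-almost embeddable graphs have size bounded in terms of $h$ (Joret & Wood, 2013). After enlarging $h$, all adhesion sets therefore have size at most $h$. Fix this $h$ and put $\sigma=2h\Delta$.

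For $P\subseteq V$ and a component $C$ of $G-P$, let $N(C)\subseteq P$ be the set of its neighbors. Let $G_P$ be $G[P]$ with every $N(C)$ made into a clique.

**Lemma 12** (One layer)**.** *Let $G$ be $K_t$-minor-free with maximum degree at most $\Delta$, where $\Delta\ge2$. Let $S\subseteq V$ with $1\le|S|\le\sigma$. There is a set $P\supseteq S$ such that*

1. *$|N(C)|\le2h$ for every component $C$ of $G-P$;*
2. *$G_P$ has an $L$-layout that maps $S$ within distance $L$ of $o$, where $L=O_t(\log\Delta)$.*

*Proof.* For each vertex of $S$, select a node whose bag contains it. Let $T_0$ be the smallest subtree containing the selected nodes. Let $Z$ consist of the selected nodes and the nodes of degree at least three in $T_0$. Then $|Z|\le2\sigma$, and the degrees in $T_0$ of the nodes in $Z$ sum to $2(|Z|-1)$.

Put $P=\bigcup_{\nu\in Z}B_\nu$. Let $Q$ be the union of $S$ and the adhesion sets of the edges of $T_0$ incident to $Z$. Thus $|Q|\le\sigma+4h\sigma$. A vertex that lies in two bags indexed by $Z$ lies in all bags between them, and so belongs to $Q$.

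For a component $T'$ of $T-Z$, let $P(T')$ be the set of vertices of $P$ that occur in bags of $T'$. It is covered by the adhesion sets of the edges from $T'$ to $Z$. There are two cases.

- If $T'$ misses $T_0$, there is exactly one such edge. Then $P(T')$ is a clique of size at most $h$ in the torso at a node of $Z$.
- If $T'$ meets $T_0$, the intersection is a path of nodes that have degree two in $T_0$. There are exactly two such edges, both in $T_0$. Then $P(T')\subseteq Q$ and $|P(T')|\le2h$.

The bags that meet a component $C$ of $G-P$ all belong to one $T'$, so $N(C)\subseteq P(T')$. This proves the first claim, and shows that $G_P$ has maximum degree at most $2h\Delta$.

For $\nu\in Z$, let $H_\nu$ be the graph on $B_\nu$ formed by the edges common to $G_P$ and the torso at $\nu$. Every edge of $G_P$ either is an edge of $G$ inside a bag indexed by $Z$, or has both ends in some $P(T')$. By the two cases, it belongs to some $H_\nu$ or has both ends in $Q$.

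By Lemma 11, the disjoint union of the $H_\nu$ has an $O_t(\log\Delta)$-layout. Pin all copies of the vertices of $Q$, of which there are at most $|Z||Q|=O_t(\Delta^2)$. Any two copies of the same vertex are now within $O_t(\log\Delta)$ of each other. Keeping one copy of each vertex gives the required layout. □

**Lemma 13** (From layouts to balls)**.** *Suppose that a graph has an $L$-layout that maps a set $S$ within distance $L$ of $o$. Then it has a $\Lambda$-packing inside the unit ball of $\mathbb R^3$ in which the vertices of $S$ have radius at least $1/\Lambda$, where $\Lambda=e^{O(L)}$.*

*Proof.* Pass to the ball model of $\mathbb H$, with $o$ at the origin, and write $w(y)=1-\|y\|$. The hyperbolic length element lies between $\|dy\|/w$ and $2\|dy\|/w$. Integrating along a geodesic gives

$$w(y')\le e^{d(y,y')}w(y),\qquad\|y-y'\|\le e^{d(y,y')}w(y).\qquad(3)$$

Let $\kappa=ce^{-L}$ for a small absolute constant $c\le1/2$. Choose points $y_v$ one at a time, with $d(y_v,\varphi(v))\le1/4$ and at hyperbolic distance at least $\kappa$ from all earlier choices. Only vertices $u$ with $d(\varphi(u),\varphi(v))\le1$ can interfere. There are at most $e^L$ of them, so by volume a choice is always available.

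Put $r_v=\kappa w(y_v)/8$. The Euclidean ball $B(y_v,r_v)$ lies in the open hyperbolic ball of radius $\kappa/2$ about $y_v$, so these balls are disjoint. By (3), each edge $uv$ satisfies $\|y_u-y_v\|\le e^{L+1}w(y_v)=e^{O(L)}r_v$. For $v\in S$, (3) gives $w(y_v)\ge e^{-L-1}$. □

*Proof of Proposition 5.* Let $\Lambda=\Delta^{O_t(1)}$ be the bound obtained from Lemmas 12 and 13, and put $\lambda=16\Delta\Lambda^2$. Components can be packed separately, so it suffices to prove the following by induction on $|V|$:

*If $G$ is connected, $K_t$-minor-free and of maximum degree at most $\Delta$, and $1\le|S|\le\sigma$, then $G$ has a $\lambda$-packing inside the unit ball with $r_v\ge1/(2\Lambda)$ for $v\in S$.*

Take $P$ from Lemma 12 and a $\Lambda$-packing $(y_v,\rho_v)$ of $G_P$ from Lemma 13. Give each $v\in P$ the ball with center $y_v$ and radius $r_v=\rho_v/2$. This meets the requirement on $S$ and on all edges inside $P$.

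Assign each component $C$ of $G-P$ to a host $v\in N(C)$. A vertex hosts at most $\Delta$ components. The free shell between radii $\rho_v/2$ and $\rho_v$ about $y_v$ contains $\Delta$ non-overlapping balls of radius $\rho_v/(4\Delta)$, placed along a ray. Reserve one of them for $C$.

Let $S_C$ be the set of vertices of $C$ with a neighbor in $P$. Then $1\le|S_C|\le2h\Delta=\sigma$. Apply the induction hypothesis to $C$ and $S_C$, and scale the result into the reserved ball. Scaling preserves the condition on edges inside $C$.

It remains to check an edge $uw$ with $u\in P$ and $w\in C$. The vertex $u$ equals the host $v$ or is adjacent to it in $G_P$. Therefore

$$\|y_u-y_w\|\le(\Lambda+1)\rho_v,\qquad r_u\ge\frac{\rho_v}{2\Lambda},\qquad r_w\ge\frac{\rho_v}{8\Delta\Lambda}.$$

Hence $\|y_u-y_w\|\le16\Delta\Lambda^2\min(r_u,r_w)$, which closes the induction. □

## 7. Conclusion and Discussion

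For undirected graphs that exclude a fixed minor, the dimension in which LOE can satisfy every constraint is the logarithm of the maximum degree, up to constant factors. Because each vertex has its own distance threshold, a drawing can use many scales at once, and the size of the graph drops out. Complete trees show that with too few dimensions the objective can grow polynomially in $n$.

Our constants are large and we have not tried to optimize them. The theorem does not promise perfect pictures in two or three dimensions, and the smallest dimension that works for all cubic planar graphs remains open. It also concerns global minima only. We do not know whether the majorization algorithm of Terada & von Luxburg (2014) reaches them in dimension $O(\log\Delta)$.
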